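\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\INIT}{\mathrm{INIT}}
\newcommand{\UPDATE}{\mathrm{UPDATE}}
\newcommand{\LEARN}{\mathrm{LEARN}}
\newcommand{\SELECT}{\mathrm{SELECT}}
\newcommand{\PRUNE}{\mathrm{PRUNE}}

\title{List-Decodable Regression from Small Batches\\ with Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data often arrive in small batches from many sources, of which only a fraction $\alpha$ follow the linear model we want to learn. When the covariates have four bounded moments, the best known polynomial-time algorithm needs batches of size about $1/\alpha$. Smaller batches were known to suffice only when higher moments are bounded and have sum-of-squares certificates, and no matching lower bound was known.

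We show that four moments are enough. For every integer $q$, we give an algorithm that reads $\widetilde O(d^q/\alpha)$ batches of size $O(q\alpha^{-1/q}(1+\sigma^2/\epsilon^2))$ and returns at most $2/\alpha$ vectors, one of which is within $\epsilon$ of the truth. Here $d$ is the dimension and $\sigma$ the noise level. An adversary may choose the distribution of every genuine sample, subject to the moment bounds, and may fill the other batches arbitrarily. We also prove that statistical query algorithms cannot improve this batch size by more than an absolute constant without the equivalent of $d^{q+1-o(1)}$ batches, even on Gaussian data.
\end{abstract}

\section{Introduction}

A service with many users typically sees only a few labeled examples from each of them. No single user has enough data to fit a model in high dimension, so the data must be combined. But users differ in their inputs and in the rules that generate their labels, and some of them lie. The users who share any one rule may be a small minority.

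Das, Jain, Kong and Sen \cite{djks} formalized this as \emph{list-decodable regression from batches}. A fraction $\alpha$ of the batches come from one linear model, the rest are arbitrary, and the goal is a short list containing a good estimate. The number of sources can grow, while the amount of data per source usually cannot. So the central question is how small the batches can be for an efficient algorithm.

Under a fourth-moment assumption, \cite{djks} achieved size $\widetilde O(1/\alpha)$. Diakonikolas, Kane, Karmalkar, Liu and Pittas \cite{dkklp} reduced the size to any fixed power of $1/\alpha$, by assuming sum-of-squares certificates for correspondingly many moments. This leaves two questions. Are the higher moments needed? And is a power of $1/\alpha$ needed at all? We show that the higher moments are unnecessary, and we determine the right power in the statistical query model.

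With four moments on the covariates, a gradient may have only two, so we cannot rely on the tails of a batch average. Instead, each batch runs $q$ short stages of preconditioned gradient descent. The preconditioners come from one shared matrix on $(\R^d)^{\otimes q}$, by conditioning on the outcomes of the earlier stages. Each stage that fails tends to multiply a score assigned to the true direction by $\alpha^{-1/q}$. We choose the shared matrix so that every direction has constant average score, whatever the data. Hence few genuine batches can fail in all $q$ stages.

\subsection{Our model}

There is an unknown $v\in\R^d$ with $\|v\|\le B$. Batches arrive in sequence, each containing $s$ samples $(x,y)\in\R^d\times\R$. Given the past, the next batch is \emph{genuine} with probability at least $\alpha$. This is decided before its samples are drawn, and is hidden from us. The other batches are arbitrary and may depend on $v$ and on the past.

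Write $\xi=y-\ip vx$. We assume that each sample of a genuine batch, conditionally on everything before it, satisfies
\begin{equation}\label{model}
\E\ip ax^2\ge1,\qquad \E\ip ax^4\le\kappa^2,\qquad \E[\xi x]=0,\qquad \E\big[\xi^2\ip ax^2\big]\le\sigma^2
\end{equation}
for all unit vectors $a$. Subject to \eqref{model}, an adversary may pick a new distribution for every sample. The parameter $\kappa\ge 1$ bounds both the condition number and the fourth moments. We are given $\alpha,\kappa,\sigma,B$ and a target error $0<\epsilon<B$. Running time counts real arithmetic operations, including square roots, and $\widetilde O$ hides logarithmic factors.

Our main guarantee is Theorem~\ref{main} in Section~\ref{together}. It has the following consequence.

\begin{corollary}\label{simple}
Let $q\ge1$ be an integer and let
\[ s\ \ge\ C_\kappa\, q\,\alpha^{-1/q}\left(1+\frac{\sigma^2}{\epsilon^2}\right), \]
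where $C_\kappa$ depends only on $\kappa$. There is an algorithm that reads $\widetilde O(d^q/\alpha)$ batches, runs in time polynomial in the size of its input, and outputs at most $2/\alpha$ vectors. With probability at least $0.99$, one of them is within $\epsilon$ of $v$.
\end{corollary}

For constant $q$ and $\kappa$, batches of size $O(\alpha^{-1/q})$ therefore suffice in polynomial time, and the error is $O(\sigma\alpha^{-1/(2q)}/\sqrt s)$. For $q=\lceil\log(2/\alpha)\rceil$, batches of logarithmic size suffice in quasi-polynomial time.

The guarantee applies to every vector that explains an $\alpha$ fraction of the batches. By a union bound in Theorem~\ref{main}, we recover all components of a balanced mixture of $k$ regressions from batches of size $O(k^{1/q}(1+\sigma^2/\epsilon^2))$. The components need not be separated, and every source may have its own covariate distribution. If we only want good predictions under a Lipschitz loss, an upper bound on second moments is enough (Theorem~\ref{convex}).

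For the lower bound, let the batches be i.i.d. A \emph{statistical query} of tolerance $\tau$ specifies a function from batches to $[-1,1]$ and receives its expectation up to error $\tau$. The quantity $1/\tau^2$ plays the role of the number of batches \cite{fgrvx}.

\begin{theorem}\label{lower}
Fix an integer $q\ge1$, numbers $0<\alpha\le300^{-q}$, $\sigma,\epsilon>0$, $\zeta\in(0,1)$, and a batch size
\[ s\ \le\ \frac1{600}\,q\,\alpha^{-1/q}\left(1+\frac{\sigma^2}{\epsilon^2}\right). \]
Suppose an algorithm makes at most $T$ statistical queries of tolerance $\tau\ge d^{-(q+1)/2+\zeta}$, and with probability at least $1/2$ outputs a list of at most $T$ vectors containing one within $\epsilon$ of $v$. Then $T\ge\exp(d^{\Omega(1)})$ as $d\to\infty$. This holds even if $\|v\|=2\epsilon$ and the genuine samples are i.i.d., with $x\sim N(0,I)$ and independent noise $\xi\sim N(0,\sigma^2)$.
\end{theorem}

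Thus the batch size that we achieve with about $d^q$ batches remains necessary, in this model and up to an absolute constant, until about $d^{q+1}$ batches are available. The proof is in Appendix~\ref{lowerproof}.

\subsection{Related work}

\textbf{List-decodable regression.} With single samples, the known algorithms take time $d^{\mathrm{poly}(1/\alpha)}$ \cite{kkk,ry}, and this is necessary for statistical queries \cite{dkpps}. Grouping single samples transfers that lower bound only to batches of size below $\log(1/\alpha)$.

For batches of size $\widetilde\Omega(1/\alpha)$, \cite{djks} obtain a list of size $O(1/\alpha^2)$ and error $\widetilde O(\sigma/\sqrt{\alpha s})$. For any constant $c>0$ and batches of size $\Omega(\alpha^{-c})$, \cite{dkklp} obtain a list of size $O(1/\alpha)$ and error $O(\sigma\alpha^{-c/2}/\sqrt s)$. They use $\mathrm{poly}((ds)^{1/c},1/\alpha)$ batches and assume certifiably bounded moments of degree $\Theta(1/c)$. Both papers take the genuine samples to be i.i.d. We obtain the batch size, list size and error of the second paper under the moment assumptions of the first. Like \cite{dkklp}, we alternate between shrinking a radius and pruning a list. The adversary in \cite{djks} may inspect all genuine batches in advance. Section~\ref{omniscient} handles that adversary with $\widetilde O(d^{2q}/\alpha)$ genuine batches, which at $q=1$ is a worse dependence on $d$ than theirs.

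\textbf{Mixtures and meta-learning.} Kong et al.\ \cite{kong1} learn a mixture of $k$ regressions with isotropic covariates when some batches have size about $\sqrt k$. Sum-of-squares methods reduce that size under stronger moment conditions \cite{kong2}. Jain et al.\ \cite{jain} allow each component its own covariate distribution, again using some batches of size about $\sqrt k$. The $\sqrt k$ results use fewer batches than we do, but none of these papers allows a majority of adversarial batches. For Gaussian covariates without outliers, recent work learns such mixtures from single samples in polynomial time \cite{mlr}.

\textbf{Learning from untrusted sources.} Charikar, Steinhardt and Valiant \cite{csv} give each data point its own parameter and couple the parameters through a matrix of small trace, which resembles our case $q=1$. Error of order $\alpha^{-1/(2q)}$ is known for list-decodable mean estimation with Gaussian or certifiably bounded moments \cite{dks18,kss}. For finitely many experts, Christiano \cite{christiano} protects every subset of users by letting an expert gain weight on the users it would help and abstain, as in \cite{specialists}, on the others. Our scores use this accounting, with directions in $\R^d$ as the experts. Reweighting by products of squared linear forms appears in rounding algorithms for sum-of-squares relaxations \cite{bks}. Other tools are credited where we use them.

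\section{Our algorithm}

For a sample $(x,y)$, let $g(w)=(y-\ip wx)x$ be the negative gradient of half the squared loss. For a genuine sample, $\E g(w)=\Sigma(v-w)$, where $\Sigma=\E xx^\top$ satisfies $I\preceq\Sigma\preceq\kappa I$. Together with the Cauchy--Schwarz and triangle inequalities, this gives, for all $w$ and all unit $a$,
\begin{equation}\label{drift}
\begin{gathered}
\ip{\E g(w)}{v-w}\ge\|v-w\|^2,\qquad \|\E g(w)\|\le\kappa\|v-w\|,\\
\E\ip{g(w)}a^2\le(\kappa\|v-w\|+\sigma)^2.
\end{gathered}
\end{equation}
All expectations are conditional on the past. We use \eqref{model} only through \eqref{drift}. Taking $g(w)=x-w$, our results therefore also cover mean estimation from batches with covariance at most $\sigma^2I$.

\subsection{Background: bounding a sum of matrices online}

A \emph{density matrix} is a positive definite matrix of trace $1$. We need a subroutine that announces a density matrix $\rho$, receives any $M\succeq0$ with $\tr(\rho M)\le1$, and keeps the sum of the matrices received small in every direction. We use the upper barrier of Batson, Spielman and Srivastava \cite{bss}, extended to higher rank in \cite{chs}.

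\begin{itemize}
\item $\INIT(D)$ creates an instance $A$ holding a $D\times D$ matrix $S=0$ and a counter $i=0$.
\item $\rho(A)$ returns $\frac12\big(Z/\tr Z+Z^2/\tr Z^2\big)$, where $Z=((D+i+1)I-S)^{-1}$.
\item $\UPDATE(A,M)$ adds $M/2$ to $S$ and adds $1$ to $i$.
\end{itemize}

\begin{lemma}\label{barrier}
Suppose every update satisfies $M\succeq0$ and $\tr(\rho(A)M)\le1$. Then $\rho(A)$ is always a density matrix, and the first $n$ updates satisfy $\sum M\preceq2(n+D)I$.
\end{lemma}
\begin{proof}
We show by induction that $(D+i)I-S$ is positive definite and that its inverse has trace at most $1$. This holds initially. Suppose it holds now, and let $a_1,\dots,a_D$ be the eigenvalues of this matrix. Then
\[ \tr Z+\tr Z^2=\sum_l\left(\frac1{a_l+1}+\frac1{(a_l+1)^2}\right)\le\sum_l\frac1{a_l}\le1. \]
Put $Y=\frac12Z^{1/2}MZ^{1/2}$. The hypothesis says that $\tr Y/\tr Z+\tr(ZY)/\tr Z^2\le1$. Since $\tr Z<1$, we get $\tr Y<1$ and $\tr(ZY)\le(1-\tr Y)\tr Z^2$.

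After the update the matrix is $Z^{-1/2}(I-Y)Z^{-1/2}\succ0$. Because $(I-Y)^{-1}\preceq I+Y/(1-\tr Y)$, its inverse has trace at most $\tr Z+\tr Z^2\le1$.
\end{proof}

\subsection{Basic algorithm}

Suppose we know a ball of radius $R$ around a point $c$ that contains $v$. Algorithm~\ref{learn} processes one batch and returns $q$ candidates in this ball. Different batches communicate only through a shared instance $A$ of dimension $D=d^q$. The parameter $G$ bounds the gradients in each direction, and $\gamma$ sets the accuracy. Throughout,
\[ \Lambda=2400\,\alpha^{-1/q}. \]

Stage $j$ ends by recording its gradient sum in a $d\times d$ matrix $M_j$. Its preconditioner is the symmetric matrix $P_j$ defined from the earlier stages by
\begin{equation}\label{cond}
a^\top P_ja=\tr\Big(\rho\,\big(M_1\otimes\cdots\otimes M_{j-1}\otimes aa^\top\otimes I^{\otimes(q-j)}\big)\Big)\qquad(a\in\R^d).
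\end{equation}
Within a stage we keep the iterates in the ball by removing the outward part of the gradient, following \cite{co,cutkosky}. We also discard unusually large gradients.

\begin{algorithm}[ht]
\caption{$\LEARN(A,c,R,G,\gamma)$ [basic algorithm, one batch]}\label{learn}
$\rho\gets\rho(A)$,\quad $m\gets\lceil\Lambda/\gamma^2\rceil$,\quad $\eta\gets\gamma R/G$\;
\For{$j=1,\dots,q$}{
  Define $P_j$ by \eqref{cond}, and set $h\gets0$\;
  \For{$t=1,\dots,m$}{
    $z_t\gets c+\eta P_jh$\;
    $w_t\gets$ the Euclidean projection of $z_t$ onto $\{w:\|w-c\|\le R\}$\;
    $\nu_t\gets(z_t-w_t)/\|z_t-w_t\|$, or $0$ if $z_t=w_t$\;
    $g_t\gets g(w_t)$, computed from the next unused sample\;
    $g_t'\gets g_t-\max\{0,\ip{g_t}{\nu_t}\}\,\nu_t$\;
    \lIf{$g_t'^\top P_jg_t'\le G^2/\gamma^2$}{$h\gets h+g_t'$}
  }
  $\bar w_j\gets\frac1m\sum_tw_t$\;
  $M_j\gets\frac12\left(I+hh^\top/(h^\top P_jh)\right)$, or $I$ if $h=0$\;
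}
$\UPDATE(A,M_1\otimes\cdots\otimes M_q)$\;
\Return $\{\bar w_1,\dots,\bar w_q\}$\;
\end{algorithm}

The \emph{score} that a batch gives to a unit vector $\theta$ is
\[ W(\theta)=\prod_{j=1}^q\theta^\top M_j\theta. \]
Each factor is at least $1/2$, so one unlucky stage cannot erase the evidence from the others. We first bound the total score. This bound makes no assumption about the data.

\begin{lemma}\label{total}
For any density matrix $\rho$, every $P_j$ is a density matrix and $\tr(\rho\,(M_1\otimes\cdots\otimes M_q))=1$. Consequently, if any $n$ batches are processed using one instance, their scores satisfy
\[ \sum_{u=1}^nW_u(\theta)\le2(n+d^q)\qquad\text{for every unit vector }\theta. \]
\end{lemma}
\begin{proof}
For $a\ne0$ the tensor product in \eqref{cond} is nonzero and positive semidefinite, so $P_j\succ0$. By linearity, replacing $aa^\top$ in \eqref{cond} with a symmetric matrix $Y$ gives $\tr(P_jY)$. In particular $\tr P_1=\tr\rho=1$.

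If $\tr P_j=1$, the definition of $M_j$ gives $\tr(P_jM_j)=1$. This trace equals $\tr P_{j+1}$ when $j<q$, and equals $\tr(\rho\,(M_1\otimes\cdots\otimes M_q))$ when $j=q$. So Lemma~\ref{barrier} applies. Evaluating its conclusion at the unit vector $\theta^{\otimes q}$ gives the last claim.
\end{proof}

Next we show that a genuine batch usually either learns or gives a large score to the true direction. For the next two lemmas, fix any density matrix $\rho$ and assume that
\begin{equation}\label{local}
\|v-c\|\le R,\qquad \E_t[g_tg_t^\top]\preceq G^2I\quad\text{at every step},
\end{equation}
where $\E_t$ conditions on everything before the sample used at that step. Let $\theta$ be a unit vector with $v-c=\|v-c\|\,\theta$. Call a stage \emph{accurate} if
\[ \frac1m\sum_{t=1}^m\ip{\E_tg_t}{v-w_t}\le8\gamma RG. \]

\begin{lemma}\label{stage}
For each $j$, with probability at least $1-9/\Lambda$, stage $j$ is accurate or $\theta^\top M_j\theta>\Lambda$.
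\end{lemma}
\begin{proof}
Write $P=P_j$, $\lambda=\theta^\top M_j\theta$ and $Q_t=g_t'^\top Pg_t'$. Let $\chi_t$ indicate that $Q_t\le G^2/\gamma^2$, and let $h=\sum_t\chi_tg_t'$ be the final sum. Define
\[ X_t=\chi_t\Big(\ip{g_t}{v-w_t}-\frac\eta2Q_t\Big). \]

We first bound $\sum_tX_t$ from above. We have $\ip{g_t'}{\nu_t}\le0$ by construction, and $\ip{\nu_t}{v-w_t}\le0$ because $v$ is in the ball. Therefore
\[ \ip{g_t}{v-w_t}\le\ip{g_t'}{v-w_t}\le\ip{g_t'}{v-z_t}. \]
Expanding $h^\top Ph$ one step at a time gives
\[ \frac\eta2h^\top Ph=\sum_t\chi_t\Big(\ip{g_t'}{z_t-c}+\frac\eta2Q_t\Big). \]
The definition of $M_j$ gives $\ip h\theta^2\le2\lambda\,h^\top Ph$. Combining these three facts,
\begin{equation}\label{upper}
\sum_tX_t\le\ip h{v-c}-\frac\eta2h^\top Ph\le R\sqrt{2\lambda\,h^\top Ph}-\frac\eta2h^\top Ph\le\frac{\lambda R^2}\eta.
\end{equation}
If $\lambda\le\Lambda$, the right side is at most $m\gamma RG$.

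Now we bound $\sum_tX_t$ from below. Since $\tr P=1$, we have $\E_t[g_t^\top Pg_t]\le G^2$ and $\nu_t^\top P\nu_t\le1$. Also $\E_t\ip{g_t}{\nu_t}^2\le G^2$, so the triangle inequality gives $\E_tQ_t\le4G^2$. Hence $\chi_t=0$ has conditional probability at most $4\gamma^2$. As $\|v-w_t\|\le2R$, we have $\E_t\ip{g_t}{v-w_t}^2\le4R^2G^2$. By Cauchy--Schwarz,
\[ \E_tX_t\ge\ip{\E_tg_t}{v-w_t}-2RG\cdot2\gamma-2\eta G^2=\ip{\E_tg_t}{v-w_t}-6\gamma RG. \]
Moreover $\E_t[\chi_tQ_t^2]\le4G^4/\gamma^2$, so
\[ \sqrt{\E_tX_t^2}\le2RG+\frac\eta2\cdot\frac{2G^2}\gamma=3RG. \]
The martingale $\sum_t(\E_tX_t-X_t)$ thus has variance at most $9mR^2G^2$. By Chebyshev's inequality it exceeds $m\gamma RG$ with probability at most $9/(m\gamma^2)\le9/\Lambda$. Outside this event,
\[ \sum_t\ip{\E_tg_t}{v-w_t}\le\sum_tX_t+7m\gamma RG, \]
and \eqref{upper} finishes the proof.
\end{proof}

\begin{lemma}\label{batch}
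With probability at least $19/20$, some stage is accurate or $W(\theta)\ge1200/\alpha$.
\end{lemma}
\begin{proof}
Let $U$ be the number of stages for which the conclusion of Lemma~\ref{stage} fails. By Markov's inequality, $U\le180q/\Lambda$ with probability at least $19/20$. Suppose that this holds and that no stage is accurate. Then $q-U$ factors of $W(\theta)$ exceed $\Lambda$, and the others are at least $1/2$. Since $(2\Lambda)^{180/\Lambda}\le2$ for $\Lambda\ge2400$,
\[ W(\theta)\ge\Lambda^q(2\Lambda)^{-U}\ge(\Lambda/2)^q\ge1200/\alpha.\qedhere \]
\end{proof}

These lemmas already give a guarantee for prediction, with no fourth moments, no lower bound on the covariance, and no model for the labels. Let $\ell(\hat y,y)$ be convex and $1$-Lipschitz in $\hat y$. For the next theorem only, use $g(w)=-\ell'(\ip wx,y)\,x$, where $\ell'$ is a subgradient in the first argument.

\begin{theorem}\label{convex}
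Run $\LEARN(A,0,B,1,\epsilon/(8B))$ on $n\ge d^q$ batches using one instance. This takes $O(q\alpha^{-1/q}B^2/\epsilon^2)$ samples per batch. Let $H$ be a set of batches such that each $u\in H$ is drawn i.i.d.\ from a distribution $\mathcal D_u$ with $\E xx^\top\preceq I$. Both membership in $H$ and $\mathcal D_u$ are determined before batch $u$ is drawn, and the other batches are arbitrary.

Fix any $v$ with $\|v\|\le B$. Say that $u\in H$ fails if each of its $q$ candidates $w$ has
\[ \E_{\mathcal D_u}\big[\ell(\ip wx,y)-\ell(\ip vx,y)\big]>\epsilon. \]
The expected number of failures is at most $\E|H|/20+\alpha n/300$.
\end{theorem}
\begin{proof}
Batches in $H$ satisfy \eqref{local} with $G=1$. By convexity, the candidate from an accurate stage has excess risk at most $8\gamma B=\epsilon$. So a batch that fails either lies in the exceptional event of Lemma~\ref{batch} or has score at least $1200/\alpha$. By Lemma~\ref{total} the total score is at most $4n$, so at most $\alpha n/300$ batches are of the second kind.
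\end{proof}

For example, suppose the batches fall into $k$ groups, each with its own comparator. Take $\alpha=1/k$ and sum over the groups. In expectation, more than $94\%$ of the batches obtain a candidate that competes with their own group's comparator.

\subsection{Improving the algorithm: shrinking the radius}

The batch size in Theorem~\ref{convex} grows with $B/\epsilon$. For regression we want it to depend on $\sigma/\epsilon$ instead. So we ask the basic algorithm only to reduce the radius by a constant factor, and then restart it around better centers.

There are several plausible centers, and refining each one separately would multiply their number in every phase. We avoid this by having each batch choose one center, work with the other batches that chose it, and cast a single vote.

Choices are made by a median-of-means tournament, in the spirit of \cite{lm}. The routine $\SELECT(L,r)$ takes a finite nonempty set $L\subset\R^d$. It uses $p=\lceil\log_2(40|L|)\rceil$ blocks, each of $\lceil64(\kappa+\sigma/r)^2\rceil$ unused samples from the current batch. For distinct $a,b\in L$, let $T(a,b)$ be a median of the block averages of
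\[ \ip{g(a)}{b-a}/\|b-a\|. \]
The routine returns the $a$ that minimizes $\max_{b\ne a}T(a,b)$, breaking ties lexicographically. If $|L|=1$ it returns the only point.

\begin{lemma}\label{select}
Suppose that the batch is genuine, that $L$ is determined before these samples are drawn, and that some $a^*\in L$ has $\|a^*-v\|\le r$. With probability at least $19/20$, $\SELECT(L,r)$ returns a point within $8\kappa r$ of $v$.
\end{lemma}
\begin{proof}
Fix a pair $(a,b)$ and write $\Delta=\|a-v\|$. By \eqref{drift}, each term has conditional second moment at most $(\kappa+\sigma/r)^2\max\{\Delta,r\}^2$. Call a block bad if its average differs from the average of its conditional means by more than $\frac12\max\{\Delta,r\}$. By Chebyshev's inequality, each block is bad with probability at most $1/16$ given the earlier blocks. So at least half of the blocks are bad with probability at most $2^p16^{-p/2}=2^{-p}$. With probability at least $19/20$, this happens for none of the at most $2|L|$ ordered pairs involving $a^*$.

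On that event, \eqref{drift} gives $T(a^*,b)\le\kappa r+r/2<2\kappa r$ for every $b$. On the other hand, if $\Delta=\|a-v\|>8\kappa r$, then for every sample
\[ \frac{\ip{\E g(a)}{a^*-a}}{\|a^*-a\|}\ge\frac{\Delta^2-\kappa\Delta r}{\Delta+r}\ge\frac79\Delta. \]
Hence $T(a,a^*)\ge\frac5{18}\Delta>2\kappa r$, and $a$ is not returned.
\end{proof}

The routine $\PRUNE$ turns $n$ votes into a new list, given a radius $R$. Call a vote \emph{popular} if at least $\alpha n/2$ votes lie within $R/5$ of it. The routine greedily builds a maximal set of popular votes with pairwise distances greater than $2R/5$. If no vote is popular, it returns $\{0\}$.

\begin{lemma}\label{prune}
$\PRUNE$ returns at most $2/\alpha$ points. If at least $\alpha n/2$ votes are within $R/10$ of $v$, then some returned point is within $R/2$ of $v$.
\end{lemma}
\begin{proof}
The balls of radius $R/5$ around the chosen votes are disjoint, and each contains at least $\alpha n/2$ votes. This proves the first claim. Under the second hypothesis, any vote within $R/10$ of $v$ is popular. By maximality it is within $2R/5$ of a returned point.
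\end{proof}

\subsection{Putting it all together}\label{together}

Algorithm~\ref{full} combines these routines, halving the radius in each phase.

\begin{algorithm}[ht]
\caption{List-decodable regression from batches [full algorithm]}\label{full}
$J\gets\lceil\log_2(B/\epsilon)\rceil$,\quad $n\gets\lceil(d^q+40\ln(J/\delta))/\alpha\rceil$,\quad $L\gets\{0\}$\;
\For{$R=B,\ B/2,\ \dots,\ B/2^{J-1}$}{
  $R'\gets8\kappa R$,\quad $G\gets2\kappa R'+\sigma$,\quad $r\gets R/(160\kappa)$,\quad $\gamma\gets r^2/(8R'G)$\;
  \lFor{$c\in L$}{$A_c\gets\INIT(d^q)$}
  \For{each of the next $n$ batches}{
    $c\gets\SELECT(L,R)$\;
    $L'\gets\LEARN(A_c,c,R',G,\gamma)$\;
    Cast the vote $\SELECT(L',r)$\;
  }
  $L\gets\PRUNE$ applied to these $n$ votes with radius $R$\;
}
\Return $L$\;
\end{algorithm}

The \emph{state} seen by a batch consists of $R$, $L$ and the matrices $\rho(A_c)$. Call the state \emph{valid} if $L$ contains a point within $R$ of $v$. For each center $c$, fix a unit vector $\theta_c$ with $v-c=\|v-c\|\,\theta_c$. Call a batch \emph{typical} for a state if its vote is within $R/20$ of $v$, or if $W(\theta_c)\ge1200/\alpha$ for the center $c$ that it selects.

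\begin{lemma}\label{typical}
Fix a valid state, with arbitrary density matrices. A genuine batch is typical for it with probability at least $0.85$.
\end{lemma}
\begin{proof}
We exclude three events, each of probability at most $1/20$.

First, by Lemma~\ref{select}, the selected center satisfies $\|c-v\|\le R'$. Every iterate is then within $2R'$ of $v$, so \eqref{drift} implies \eqref{local} with radius $R'$.

Second, by Lemma~\ref{batch}, either $W(\theta_c)\ge1200/\alpha$, in which case we are done, or some stage $j$ is accurate. In the latter case convexity and \eqref{drift} give
\[ \|\bar w_j-v\|^2\le\frac1m\sum_t\|w_t-v\|^2\le\frac1m\sum_t\ip{\E_tg_t}{v-w_t}\le8\gamma R'G=r^2. \]

Third, by Lemma~\ref{select} again, the vote is then within $8\kappa r=R/20$ of $v$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for every integer $q\ge1$ and every $\delta\in(0,1)$. Suppose that
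\[ s\ge C\kappa^{10}\,q\,\alpha^{-1/q}(1+\sigma^2/\epsilon^2). \]
Then Algorithm~\ref{full} returns at most $2/\alpha$ vectors, and with probability at least $1-\delta$ one of them is within $\epsilon$ of $v$. It reads $J\lceil(d^q+40\ln(J/\delta))/\alpha\rceil$ batches, where $J=\lceil\log_2(B/\epsilon)\rceil$, and runs in time polynomial in the size of its input.
\end{theorem}
\begin{proof}
We first count samples. In every phase $R>\epsilon$ and $1/\gamma=O(\kappa^3(\kappa^2+\sigma/R))$. So $\LEARN$ uses $q\lceil\Lambda/\gamma^2\rceil=O(\kappa^{10}q\alpha^{-1/q}(1+\sigma^2/\epsilon^2))$ samples. The two calls to $\SELECT$ use $O(\kappa^2(1+\sigma^2/\epsilon^2)\ln(2q/\alpha))$ samples. This is within the same bound, because $\ln(1/\alpha)\le q\alpha^{-1/q}$. All matrices have dimension at most $d^q$, which gives the running time.

Now suppose a phase begins with a valid state. The state stays valid during the phase, since $L$ and $R$ do not change. By Lemma~\ref{typical}, each batch is genuine and typical with conditional probability at least $0.8\alpha$. By a Chernoff bound, at least $0.6\alpha n$ batches are typical, except with probability $e^{-\alpha n/40}\le\delta/J$.

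Let $n_c$ be the number of batches that select $c$. Apply Lemma~\ref{total} to each instance $A_c$ with the direction $\theta_c$. The scores of all $n$ batches sum to at most
\[ \sum_{c\in L}2(n_c+d^q)\le2n+\frac{4d^q}\alpha\le6n. \]
So at most $\alpha n/200$ batches have score at least $1200/\alpha$. At least $\alpha n/2$ typical batches remain, and their votes are within $R/20$ of $v$. By Lemma~\ref{prune}, the new list has a point within $R/2$ of $v$.

The initial state is valid because $\|v\|\le B$. A union bound over the phases shows that, with probability at least $1-\delta$, the final list has a point within $B/2^J\le\epsilon$ of $v$.
\end{proof}

Corollary~\ref{simple} is the case $\delta=0.01$.

\subsection{Adversaries who see all of the data}\label{omniscient}

So far the adversary could not see future genuine samples. We remove this restriction by making the set of states finite.

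\begin{theorem}\label{pool}
Suppose we are given a collection of batches, at least an $\alpha$ fraction of which are genuine. The genuine batches are independent, and each of their samples satisfies \eqref{model} given the earlier samples of its batch. The other batches are added by an adversary who has seen all the genuine ones. Let $s$ be as in Theorem~\ref{main}, and suppose there are at least
\[ C'\big(\alpha^{-1}q\,d^{2q}\ln(2dB/\epsilon)+\ln(1/\delta)\big) \]
genuine batches, for a sufficiently large absolute constant $C'$. Then a polynomial-time algorithm returns at most $2/\alpha$ vectors, and with probability at least $1-2\delta$ one of them is within $\epsilon$ of $v$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{full} on batches drawn from the collection uniformly with replacement, with two changes.

First, round the entries of $\rho=\rho(A_c)$ to the nearest multiples of $D^{-2}$, add $I/(2D)$, and divide by the trace. Rounding changes the matrix by at most $1/(2D)$ in operator norm, and the trace before division is at most $2$. So the result is a density matrix $\hat\rho\succeq\rho/2$, which takes at most $(2D^2+1)^{D^2}$ values. Use $\hat\rho$ in $\LEARN$. The resulting tensor product $M$ has $\tr(\rho M)\le2$, so we pass $M/2$ to $\UPDATE$. This doubles the bound on the total score.

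Second, project each vote onto the ball of radius $B$ around $0$, and round it to the grid of spacing $\epsilon/(10\sqrt d)$. This increases its distance from $v$ by at most $\epsilon/20\le R/20$.

The states now lie in a fixed set whose cardinality has logarithm $O(\alpha^{-1}qd^{2q}\ln(2dB/\epsilon))$. For a fixed state, typicality (defined using the vote before rounding) depends only on the batch. Apply Lemma~\ref{typical}, Hoeffding's inequality and a union bound. With probability at least $1-\delta$, for every valid state at least $80\%$ of the genuine batches are typical.

Condition on such a collection. In a valid state, each draw is typical with conditional probability at least $0.8\alpha$, as the proof of Theorem~\ref{main} requires. In each phase at most $\alpha n/100$ draws have score at least $1200/\alpha$. So, except with probability $\delta/J$, at least $\alpha n/2$ rounded votes are within $R/10$ of $v$. Lemma~\ref{prune} completes the induction as before.
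\end{proof}

\section{Open questions}

Our bounds match in their dependence on $q$, $\alpha$ and $\sigma/\epsilon$. Several other aspects of the problem remain unresolved.

\begin{itemize}
\item \textbf{Conditioning.} We have not optimized the factor $\kappa^{10}$. What dependence on the condition number is necessary for efficient algorithms?
\item \textbf{The cost of foresight.} Theorem~\ref{pool} uses about $d^{2q}$ batches where Theorem~\ref{main} uses about $d^q$. The loss comes from a union bound, and we do not know whether it is necessary.
\item \textbf{Hardness for general algorithms.} Theorem~\ref{lower} concerns statistical queries, with $\alpha$ and $s$ fixed as $d$ grows. A reduction from a standard hardness assumption would give stronger evidence. The exact number of batches needed when $1/\alpha$ is polynomial in $d$ is also open.
\item \textbf{Memory.} Each instance stores a $d^q\times d^q$ matrix, although a batch uses it only to compute $q$ matrices of size $d\times d$. A compressed representation would make larger values of $q$ practical.
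\end{itemize}

\appendix

\section{Proof of Theorem~\ref{lower}}\label{lowerproof}

We follow the hidden-direction method of \cite{dks17}. As in \cite{dkpps}, the amount of corruption depends on the labels. The additional work is to match moments of an entire batch, at a cost that is tight in $s$ and $q$.

Rescale the labels so that $4\epsilon^2+\sigma^2=1$, and put
\[ \beta=2\epsilon\in(0,1),\qquad \Gamma=\alpha^{-1/q}/150\ge2. \]
Since $1+\sigma^2/\epsilon^2\le4/\beta^2$, the assumption on $s$ gives $\beta^2s\le q\Gamma$. The target will be $v=\beta\theta$ for a unit vector $\theta$.

Write a batch as $(X,y)\in\R^{s\times d}\times\R^s$. Below, expectations, norms and densities refer to the standard Gaussian measure on all variables. Let $H_a$, for $a\in\mathbb N^s$, be the orthonormal Hermite polynomials on $\R^s$, of degree $|a|=\sum_ia_i$. We use three standard facts \cite{janson}.

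\begin{itemize}
\item Suppose $z,z'\in\R^s$ are jointly Gaussian, each is standard, and $\E zz'^\top=\varrho I$. Then $\E[H_a(z)H_b(z')]$ equals $\varrho^{|a|}$ if $a=b$, and $0$ otherwise.
\item For $|\varrho|<1$, such a pair has density $K_\varrho(z,z')=\sum_a\varrho^{|a|}H_a(z)H_a(z')$, which lies in $L^2$ (Mehler's formula).
\item A polynomial $f$ of degree at most $t$ satisfies $\|f\|_4\le3^{t/2}\|f\|_2$. With H\"older's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, this gives $\|f\|_2\le3^t\|f\|_1$.
\end{itemize}

In particular, a genuine batch for $v=\beta\theta$ has density $K_\beta(y,X\theta)$.

\begin{lemma}\label{hide}
There are a probability density $\mu(y)$ and a square-integrable function
\[ F(y,z)=\sum_{|a|\ge2q+2}F_a(y)H_a(z), \]
neither depending on $d$, such that $\mu(y)+F(y,z)\ge\alpha K_\beta(y,z)$ almost everywhere.
\end{lemma}
\begin{proof}
Let $K=\frac12(K_\beta+K_{-\beta})$, whose expansion contains only even $|a|$. The projection of $K(y,\cdot)$ onto polynomials of degree at most $2q+1$ has norm
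\[ N(y)=\Big(\sum_{|a|\le2q,\ |a|\text{ even}}\beta^{2|a|}H_a(y)^2\Big)^{1/2}\ge1. \]
Using $\beta^2/\Gamma\le1/2$ and $\beta^2s\le q\Gamma$,
\[ \E N^2\le\sum_{|a|\le2q}\beta^{2|a|}\le\Gamma^{2q}\sum_a(\beta^2/\Gamma)^{|a|}=\Gamma^{2q}(1-\beta^2/\Gamma)^{-s}\le(e\Gamma)^{2q}. \]
Put $\omega(y)=3^{2q+1}N(y)$. Then
\[ 2\alpha\,\E\omega\le6\alpha(9e\Gamma)^q=6(9e/150)^q\le1, \]
so $\mu=2\alpha\omega+(1-2\alpha\E\omega)$ is a probability density with $\mu\ge2\alpha\omega$.

Consider the functions $f(y,z)=\sum_{|a|\le2q+1}f_a(y)H_a(z)$ with bounded measurable coefficients $f_a$. For each of them,
\[ |\E[Kf]|\le\E_y\big[N(y)\,\|f(y,\cdot)\|_2\big]\le\E\big[\omega(y)\,|f(y,z)|\big]. \]
By the Hahn--Banach theorem, $f\mapsto\E[Kf]$ extends to a functional of norm at most $1$ on the $L^1$ space with weight $\omega$. Hence there is a measurable $\psi(y,z)$ with $|\psi|\le1$ such that $\E[Kf]=\E[\omega\psi f]$ for all these $f$.

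Set $F=2\alpha(K-\omega\psi)$. It is square-integrable, and its coefficients $F_a(y)$ vanish almost everywhere for $|a|\le2q+1$. Finally, $\mu+F\ge2\alpha K\ge\alpha K_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Write $F_\theta(X,y)=F(y,X\theta)$ and $V=\E F^2$. Let $\mathcal D_0$ have density $\mu(y)$, and let $\mathcal D_\theta$ have density $\mu+F_\theta$. The latter is a probability distribution because $\E F_\theta=0$. By Lemma~\ref{hide}, it is a mixture that gives weight $\alpha$ to genuine batches for $v=\beta\theta$. So it is an instance of our model. By the first Hermite fact,
\[ |\E[F_\theta F_{\theta'}]|=\Big|\sum_{|a|\ge2q+2}\E[F_a^2]\,\ip\theta{\theta'}^{|a|}\Big|\le V\,|\ip\theta{\theta'}|^{2q+2}. \]

Let $b=\zeta/(q+1)$. Hoeffding's inequality and a union bound, applied to normalized random sign vectors, give a set $\Theta$ of $\lfloor\exp(d^b/4)\rfloor$ unit vectors whose pairwise inner products are at most $d^{-(1-b)/2}$ in absolute value. For distinct $\theta,\theta'\in\Theta$ and large $d$,
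\[ |\E[F_\theta F_{\theta'}]|\le Vd^{-(q+1)+\zeta}\le\tau^2/2. \]

Fix a query $\phi$. Its expectations under $\mathcal D_\theta$ and $\mathcal D_0$ differ by $\E[\phi F_\theta]$. Let $S$ be the set of $\theta\in\Theta$ for which this difference exceeds $\tau$ in absolute value. With suitable signs, Cauchy--Schwarz gives
\[ |S|^2\tau^2\le\Big\|\sum_{\theta\in S}\pm F_\theta\Big\|_2^2\le|S|V+|S|^2\tau^2/2, \]
so $|S|\le2V/\tau^2$.

Choose $\theta$ uniformly from $\Theta$. Let the oracle answer with the expectation under $\mathcal D_0$ whenever that answer is permitted. Fix the algorithm's randomness. For all but $2TV/\tau^2$ choices of $\theta$, the algorithm receives exactly the $\mathcal D_0$ answers, and so outputs the same list.

For large $d$ the targets $\beta\theta$ are more than $\beta=2\epsilon$ apart. A list of at most $T$ vectors is therefore within $\epsilon$ of at most $T$ of them. The success probability is at most
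\[ \frac{T(1+2V/\tau^2)}{|\Theta|}. \]
Since $V$ does not depend on $d$ and $\tau^{-2}\le d^{q+1}$, this is less than $1/2$ unless $T\ge\exp(\Omega(d^b))$.
\end{proof}

\end{document}
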